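# Penalty-Proximal Methods in Convex Programming without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exterior penalty-proximal method of Auslender, Crouzeix, and Fedit for feasible convex programs in $\mathbb R^N$, with errors that tend to zero but need not be summable. Every limit point is shown to be optimal, with no assumption on the solution set and no boundedness of the iterates. If the optimal value is finite and the penalty parameters satisfy $k_{n+1}/k_n=1+O(1/n)$, the steps also tend to zero. For $N\ge3$, no other nondecreasing unbounded parameter sequence guarantees this. For convex quadratically constrained quadratic programs with finite value and the usual power penalties, the distance to the solution set tends to zero.

**Key Words.** Convex programming, penalty methods, proximal methods, nonsummable errors, recession cones.

## 1. Introduction

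Given a convex function $f:\mathbb R^N\to\mathbb R$ and a nonempty closed convex set $C\subset\mathbb R^N$, consider the program

$$(\mathrm P)\qquad \alpha=\inf\{f(x):x\in C\},\tag{1}$$

and denote its solution set by $S$. Auslender, Crouzeix, and Fedit (Ref. 1) treat (P) by means of exterior penalty functions $\Phi_n$, subject to the following conditions:

- (H1) each $\Phi_n:\mathbb R^N\to\mathbb R$ is convex;
- (H2) $0\le\Phi_n\le\Phi_{n+1}$;
- (H3) $\Phi_n=0$ on $C$, and $\Phi_n(x)\to+\infty$ for $x\notin C$.

With $f_n=f+\Phi_n$ and an arbitrary $x_0$, their method accepts any $x_{n+1}$ such that

$$f_n(x_{n+1})+\tfrac12\|x_{n+1}-x_n\|^2\le\min_x\{f_n(x)+\tfrac12\|x-x_n\|^2\}+\epsilon_n .\tag{2}$$

Write $\operatorname{prox}(x_n|f_n)$ for the exact minimizer, and set

$$y_n=\operatorname{prox}(x_n|f_n),\qquad g_n=x_n-y_n\in\partial f_n(y_n),\qquad e_n=\|x_{n+1}-y_n\|.\tag{3}$$

By strong convexity, (2) implies $e_n\le\sqrt{2\epsilon_n}$. The main result of Ref. 1, Theorem 2.1 there, states that if $\epsilon_n\to0$ and *$S$ is nonempty and compact*, then $\{x_n\}$ is bounded and its limit points solve (P).

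The method was later placed in the framework of variational convergence (Refs. 2–3). The general results known to us that allow an unbounded solution set rely on summability. Rockafellar (Ref. 4) requires summable errors, and the analysis of diverging proximal sequences in Ref. 5 also imposes summability conditions on the errors. Attouch, Czarnecki, and Peypouquet (Ref. 6) impose a summability condition linking the penalty parameters to the data; see Ref. 7 for recent developments. As for nonsummable errors, Zaslavski (Ref. 8) assumes a coercive objective, while Le, Mordukhovich, and Théra (Ref. 9) modify the method by adding a Tikhonov term.

We show that compactness can be dropped, with nothing in its place. Under (H1)–(H3) and $\epsilon_n\to0$ alone, *every limit point of $\{x_n\}$ is optimal*. If $S$ is empty, then $\|x_n\|\to\infty$. Otherwise,

$$\operatorname{dist}(x_n,S)/(1+\|x_n\|)\to0.\tag{4}$$

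For compact $S$, relation (4) is equivalent to the conclusion of Ref. 1. In general, the errors may carry the iterates arbitrarily far away, to arbitrarily high values of $f$, and back again infinitely often. The difficulty is to show that the iterates can only come back along $S$.

Examples show that the denominator in (4) cannot be replaced by a function of smaller order, and that the theorem fails in Hilbert space. It also fails for approximations that merely coincide with the objective on larger and larger balls. Thus it does not follow from variational convergence alone.

Since there may be no limit point at all, we next ask whether the whole sequence is stationary, that is, whether $g_n\to0$. We prove this when $\alpha>-\infty$, or under a slightly weaker condition, provided that

- (H4) for some $\kappa\ge0$ and all large $n$, $\ \Phi_{n+1}\le(1+\kappa/n)\Phi_n$.

In fact, $\limsup\|g_n\|$ is then at most $\limsup e_n$ times a constant depending only on $N$ and $\kappa$. No Slater condition, multiplier, or solution is needed. For penalties $\Phi_n=k_n\Phi$ and $N\ge3$, condition (H4) describes exactly the parameter sequences for which the steps tend to zero on every solvable problem.

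Finally, for convex quadratic data with $\alpha>-\infty$ and power penalties, we improve (4) to $\operatorname{dist}(x_n,S)\to0$, again without compactness or a Slater condition.

The use of the distance to $S$ as a measure of progress comes from Ref. 1. The new ingredient is a correction built on the recession cone. Recession directions have been used to describe unbounded exact orbits of a single nonexpansive map in Refs. 10–11. Our stationarity estimate depends on the dimension and not on the number of iterations. A phenomenon of this type, for function values at the last iterate of the subgradient method, is established in Ref. 12.

## 2. Theoretical Results

Assumptions (H1)–(H3) are in force unless otherwise stated, and $S$ may be empty or unbounded. Let $F=f$ on $C$ and $F=+\infty$ elsewhere, so that $f_n\uparrow F$ pointwise. We write $a^+=\max(a,0)$.

The convergence theorems are stated for an arbitrary sequence $\{x_n\}$, in terms of the quantities (3). The counterexamples satisfy the criterion (2). To verify this, we use the following consequence of strong convexity:

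$$w\in\partial f_n(x_{n+1})\ \Longrightarrow\ \text{(2) holds with }\epsilon_n=\tfrac12\|w+x_{n+1}-x_n\|^2.\tag{5}$$

**Lemma 2.1.** Let $n_j\to\infty$ and $w_j\in\mathbb R^N$.

(i) If $w_j\to w$, then $F(w)\le\liminf f_{n_j}(w_j)$.

(ii) If $\|w_j\|\to\infty$, $w_j/\|w_j\|\to d$, and $\limsup f_{n_j}(w_j)/\|w_j\|\le\sigma\in\mathbb R$, then $F(z+td)\le F(z)+\sigma t$ for all $z\in C$ and $t\ge0$.

**Proof.** For fixed $q$, (H2) and continuity give $\liminf f_{n_j}(w_j)\ge f_q(w)$. Letting $q\to\infty$ proves (i).

For (ii), put $\tau_j=t/\|w_j\|$ and $z_j=(1-\tau_j)z+\tau_jw_j$. Then $z_j\to z+td$ and, for large $j$,
$$f_{n_j}(z_j)\le(1-\tau_j)F(z)+\tau_jf_{n_j}(w_j).$$
Now apply (i). □

Fix $\beta\in\mathbb R$ such that $D=\{x\in C:f(x)\le\beta\}$ is nonempty. Let
$$K=\{d:D+td\subset D\text{ for all }t\ge0\}$$
be its recession cone. For $0<\theta\le1$, define

$$p(x)=\max\{\langle x,d\rangle:d\in K,\ \|d\|\le1\},\qquad V(x)=\operatorname{dist}(x,D)-\theta(1+p(x)).\tag{6}$$

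Then $0\le p(x)\le\|x\|$, and $V$ is Lipschitz with constant $2$.

**Lemma 2.2.** There exist $\delta>0$ and $\bar n$ such that

$$V(y+cg)\ge V(y)+c\delta\tag{7}$$

whenever $n\ge\bar n$, $V(y)\ge0$, $g\in\partial f_n(y)$, and $c>0$.

**Proof.** (a) We first find $\delta$ and $\bar n$ such that

$$f_n(y)\ge\beta+\delta\operatorname{dist}(y,D)\qquad\text{if }n\ge\bar n\text{ and }V(y)\ge0.\tag{8}$$

If there are none, we can choose $n_j\ge j$ and $w_j$ with
$$V(w_j)\ge0,\qquad f_{n_j}(w_j)<\beta+\operatorname{dist}(w_j,D)/j.$$
After extracting a subsequence, we are in one of two cases.

If $w_j\to w$, Lemma 2.1(i) gives $w\in D$. Hence $V(w)\le-\theta$, contrary to $V(w_j)\ge0$.

If $\|w_j\|\to\infty$ and $w_j/\|w_j\|\to d$, Lemma 2.1(ii) with $\sigma=0$ gives $d\in K$. For fixed $z\in D$, we then have
$$\operatorname{dist}(w_j,D)\le\big\|w_j-z-\|w_j\|d\big\|=o(\|w_j\|),\qquad p(w_j)\ge\langle w_j,d\rangle=(1+o(1))\|w_j\|.$$
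Thus $V(w_j)\to-\infty$, again a contradiction.

(b) Let $n,y,g,c$ be as in the statement; note that $y\notin D$. Let $z$ be the projection of $y$ on $D$, and let $u=(y-z)/\|y-z\|$. Since $f_n(z)\le\beta$, the subgradient inequality and (8) give $\langle g,u\rangle\ge\delta$. The set $D$ lies in the half-space $\{x:\langle u,x-z\rangle\le0\}$. Therefore,
$$\operatorname{dist}(y+cg,D)\ge\langle u,y+cg-z\rangle\ge\operatorname{dist}(y,D)+c\delta .$$

(c) Let $d\in K$. The penalty vanishes on the whole half-line $z+\mathbb R_+d\subset D$, so that
$$f_n(y)+\langle g,z+td-y\rangle\le f_n(z+td)\le\beta\qquad\text{for all }t\ge0.$$
Hence $\langle g,d\rangle\le0$. It follows that $p(y+cg)\le p(y)$, which together with (b) proves (7). □

**Theorem 2.1.** Assume (H1)–(H3) and $e_n\to0$. Then, for every nonempty set $D=\{x\in C:f(x)\le\beta\}$,
$$\operatorname{dist}(x_n,D)/(1+\|x_n\|)\to0 .$$
In particular:

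(i) every limit point of $\{x_n\}$ belongs to $S$;

(ii) if $S=\emptyset$, then $\|x_n\|\to\infty$;

(iii) if $S\ne\emptyset$, then (4) holds; if $S$ is also bounded, so is $\{x_n\}$.

**Proof.** Fix $\theta\in(0,1]$, and set $v_n=V(x_n)$. Let $n\ge\bar n$. Since $x_n=y_n+g_n$, Lemma 2.2 shows that either $V(y_n)<0$ or $V(y_n)\le v_n-\delta$. Consequently,

$$v_{n+1}\le(v_n-\delta)^++2e_n.\tag{9}$$

Given $\eta>0$, this yields $v_{n+1}\le\max(v_n-\delta/2,\eta)$ for large $n$, and hence $v_n\le\eta$ eventually. Thus $\limsup v_n\le0$. Since $p(x)\le\|x\|$, we obtain
$$\limsup\operatorname{dist}(x_n,D)/(1+\|x_n\|)\le\theta .$$
As $\theta$ is arbitrary, the first assertion follows.

A limit point therefore belongs to every nonempty level set $D$. The intersection of these sets is $S$, which proves (i) and (ii). Taking $\beta=\alpha$ gives (4). If $S$ is bounded, the quotient in (4) would tend to $1$ along any subsequence with $\|x_n\|\to\infty$. This proves (iii). □

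**Remark 2.1.** The theorem extends to $y_n=\operatorname{prox}(x_n|c_nf_n)$, where $c_n>0$ and $\sum c_n=\infty$, provided that
$$\omega_q=\sup\Big\{\sum_{j=n}^me_j:\ q\le n\le m,\ \sum_{j=n+1}^mc_j\le1\Big\}\to0 .$$
Indeed, (9) holds with $c_n\delta$ in place of $\delta$. By induction, for $m\ge q\ge\bar n$,
$$v_{m+1}\le\max\Big\{v_q+\sum_{j=q}^m(2e_j-\delta c_j),\ \max_{q\le n\le m}\Big(2\sum_{j=n}^me_j-\delta\sum_{j=n+1}^mc_j\Big)\Big\}.$$
Grouping the indices $j$ by the integer part of $c_{n+1}+\dots+c_j$ gives
$$\sum_{j=n}^me_j\le\omega_q\Big(1+\sum_{j=n+1}^mc_j\Big).$$
Hence $\limsup v_m\le2\omega_q$ as soon as $2\omega_q<\delta$, and the proof ends as before. This covers Remark 2.1 of Ref. 1, and it also allows $c_n\to0$.

We return to $c_n=1$ and study the residuals $g_n$. The following estimate concerns finite sequences only.

**Lemma 2.3.** Let $\rho>0$ and $l<m$. For $l\le n\le m$, let $y_n,g_n\in\mathbb R^N$ and $a_n\in\mathbb R$ satisfy

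$$\|y_{n-1}-y_n-g_n\|\le\rho,\qquad l<n\le m,\tag{10}$$

$$a_i+\langle g_i,y_j-y_i\rangle\le a_j+\rho^2(i-j)^+,\qquad l\le i,j\le m,\tag{11}$$

$$a_l-a_m\le2\rho^2(m-l).\tag{12}$$

Then $\|g_m\|\le4^{10N+2}\rho$.

**Proof.** By scaling, we may take $\rho=1$. Put $s_n=\|g_n\|$. From (10), and from (11) with $i=n$ and $j=n-1$, we get

$$a_{n-1}-a_n\ge s_n^2-s_n-1\ge(s_n-2)(s_n+1).\tag{13}$$

In view of (12), some $s_n$ is at most $4$.

Let $q=10N+2$, and suppose that $s_m>4^q$. For $1\le i\le q$, let $n_i$ be the last index with $s_{n_i}\le4^i$. Then $n_1\le\dots\le n_q<m$. Set
$$G_i=g_{n_i},\qquad\Delta_i=a_{n_i}-a_m,\qquad L_i=\sum_{n_i<n\le m}\|y_{n-1}-y_n\|,\qquad u_i=\frac{y_{n_i}-y_m}{L_i}.$$
For $n>n_i$, we have $s_n>4^i$ and $s_n-1\le\|y_{n-1}-y_n\|\le s_n+1$. Hence $L_i\ge m-n_i>0$, and clearly $\|u_i\|\le1$. Summing (13), and then using (11) for the pair $(n_i,m)$, we obtain

$$(4^i-2)L_i\le\Delta_i\le L_i\langle G_i,u_i\rangle\le4^iL_i.\tag{14}$$

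The vectors $u_i$ and $4^{-i}G_i$ thus lie in the unit ball and have inner product at least $1-2\cdot4^{-i}$. Therefore,

$$\|u_i\|^2\ge1-4^{1-i},\qquad\|u_i-4^{-i}G_i\|\le2^{1-i}.\tag{15}$$

Let $j<i$. Inequality (11) for the pair $(n_i,n_j)$, together with (14), gives
$$L_j\langle G_i,u_j\rangle\le\big(L_i\langle G_i,u_i\rangle-\Delta_i\big)+\Delta_j+(n_i-n_j)\le2L_i+4^jL_j+L_j .$$
Since $L_i\le L_j$, we have $\langle G_i,u_j\rangle\le4^j+3$. By (15),

$$\langle u_i,u_j\rangle\le4^{-i}(4^j+3)+2^{1-i}\le2^{1-(i-j)}.\tag{16}$$

We finish with a variant of the classical fact that at most $2N$ nonzero vectors of $\mathbb R^N$ can have pairwise nonpositive inner products. Let $U$ be the $N\times q$ matrix with columns $u_i$. If $\gamma\in\mathbb R^q$ has nonnegative entries, then (16) and $2\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$ give $\|U\gamma\|^2\le5\|\gamma\|^2$. Splitting an arbitrary $\gamma$ into its positive and negative parts gives $\|U\gamma\|^2\le10\|\gamma\|^2$.

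Thus $U^TU$ has at most $N$ nonzero eigenvalues, each at most $10$. By (15),
$$q-\tfrac43\le\sum_{i=1}^q\|u_i\|^2=\operatorname{trace}(U^TU)\le10N,$$
which contradicts the choice of $q$. □

Besides (H4), we need a condition on the problem:

- (H5) there are no $z\in C$, unit vector $d$, and $\eta>0$ such that $F(z+td)\le F(z)-\eta t$ for all $t\ge0$.

This holds whenever $\alpha>-\infty$. It is also necessary for $g_n\to0$: along such a half-line, the subgradient inequality would give $\langle g_n,d\rangle\le-\eta$ for all $n$.

**Theorem 2.2.** Assume (H1)–(H5) and $\bar e=\limsup e_n<\infty$. Then

$$\limsup\|g_n\|\le4^{10N+3}\exp(2\kappa)\,\bar e,\qquad\limsup\frac{\Phi_n(y_n)}{n}\le8\exp(2\kappa)\,\bar e^{\,2}.\tag{17}$$

In particular, if $e_n\to0$, then $g_n\to0$ and $x_{n+1}-x_n\to0$.

**Proof.** We may suppose that $0\in C$ and $f(0)=0$. Put $a_n=f_n(y_n)$. Since $f_n(0)=0$,

$$a_n\le\langle g_n,y_n\rangle\le\|y_n\|\big(\|y_{n-1}\|+e_{n-1}-\|y_n\|\big).\tag{18}$$

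(a) For every $\eta>0$, there is $b\ge0$ such that, for all large $n$,

$$f(x)+\tfrac12\Phi_n(x)\ge-b-\eta\|x\|\qquad\text{for all }x.\tag{19}$$

Otherwise, by (H2), there would be points $w_j$ with $f(w_j)+\frac12\Phi_j(w_j)<-j-\eta\|w_j\|$. Then $f(w_j)\to-\infty$, so $\|w_j\|\to\infty$. Lemma 2.1(ii), applied along a subsequence to the penalties $\frac12\Phi_n$, would contradict (H5).

By (18) and (19), for large $n$,
$$\|y_n\|\le\max\{b/\eta,\ \|y_{n-1}\|+e_{n-1}+2\eta\}.$$
Since $\eta$ is arbitrary, $\limsup\|y_n\|/n\le\bar e$.

Fix $r>\bar e$, and set $A_n=a_n+r^2n$. Using (19) with $\eta=r/2$, we obtain, for all large $n$,

$$e_n\le r,\qquad\|y_n\|\le rn,\qquad0\le\Phi_n(y_n)\le2A_n.\tag{20}$$

(b) The definition of $y_{n+1}$ gives $a_{n+1}\le f_{n+1}(y_n)+\frac12e_n^2$. By (H4) and (20), for large $n$,

$$A_{n+1}\le(1+2\kappa/n)A_n+2r^2.\tag{21}$$

Let $m$ be large and $l=\lceil m/2\rceil$, so that $l/2\le m-l\le l$. The numbers $\|y_{n-1}\|-\|y_n\|$, for $l<n\le m$, have sum at most $rl$. Hence one of them is at most $2r$. For that index $n$, (18) gives $a_n\le3r^2n$, that is, $A_n\le4r^2n$. Iterating (21) from $n$ to $m\le2n$, we get

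$$A_m\le\exp(2\kappa)\big(A_n+2r^2(m-n)\big)\le4\exp(2\kappa)r^2m.\tag{22}$$

This holds for all large $m$. With (20), and $r\downarrow\bar e$, it proves the second inequality in (17).

(c) Set $\rho=3\exp(2\kappa)r$, and take $m$ so large that (H4), (20), and (22) hold from the index $l=\lceil m/2\rceil$ on. We check the assumptions of Lemma 2.3.

Inequality (10) holds because $y_{n-1}-y_n-g_n=y_{n-1}-x_n$.

The left side of (11) is at most $f_i(y_j)$. If $i\le j$, this is at most $a_j$, by (H2). If $l\le j<i\le m$, then $(i-j)/j\le1$, and (H4), (20), and (22) give
$$f_i(y_j)-a_j\le\big[\exp(\kappa(i-j)/j)-1\big]\Phi_j(y_j)\le\exp(\kappa)\,\frac{i-j}{j}\,8\exp(2\kappa)r^2j\le\rho^2(i-j).$$

Finally, since $A_m\ge0$,
$$a_l-a_m\le A_l+r^2(m-l)\le5\exp(2\kappa)r^2l\le2\rho^2(m-l).$$

Hence $\|g_m\|\le4^{10N+2}\rho$. Letting $m\to\infty$ and then $r\downarrow\bar e$ proves (17). The last assertion follows from $\|x_{n+1}-x_n\|\le\|g_n\|+e_n$. □

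For penalties governed by a scalar parameter, the restriction (H4) is exact.

**Theorem 2.3.** Let $N\ge3$, $0<k_n\le k_{n+1}$, and $k_n\to\infty$. The following are equivalent.

(i) $\sup_n n(k_{n+1}/k_n-1)<\infty$.

(ii) Let $f$ and $\Phi\ge0$ be any real-valued convex functions on $\mathbb R^N$ such that (P), with $C=\{x:\Phi(x)=0\}$, has a solution. Then every sequence satisfying (2), with $\Phi_n=k_n\Phi$ and $\epsilon_n\to0$, has $x_{n+1}-x_n\to0$.

**Proof.** Theorem 2.2 shows that (i) implies (ii). Suppose that (i) fails. It suffices to construct a counterexample in $\mathbb R^3$, whose points we write as $x=(\xi_1,\xi_2,\xi_3)$.

(a) We can choose integers $m_4<m_5<\cdots$ such that $b_j=m_j/j^4$ and $B_j=b_j/j$ satisfy

$$B_j\ge3,\qquad b_{j+1}\ge(4j+6)b_j,\tag{23}$$

$$k_{m_j+1}/k_{m_j}-1\ge j^6/m_j=j/B_j.\tag{24}$$

Put $\ell_j(x)=\xi_2-\xi_1/j-b_j$, and define
$$f(x)=\sum_{j\ge4}\frac{(\ell_j(x)+B_j\xi_3)^+}{j},\qquad\Phi(x)=\sum_{j\ge4}\frac{(\ell_j(x)-B_j\xi_3)^+}{jk_{m_j}}.$$
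For $\|x\|\le R$, we have $\ell_j(x)+B_j|\xi_3|\le2R-b_j+Rb_j/j$, which is negative for large $j$. Both sums are therefore locally finite, and both vanish at $0$. Thus $S=\{x:f(x)=\Phi(x)=0\}$ contains $0$ and is the set of minimizers of every $f_n$.

(b) Set
$$P_j=(2j^2b_j,\,(2j+1)b_j,\,0),\qquad Q_j=P_j+(0,B_j,-1),$$
$$W_j=P_j+[-1,1]\times[-B_j-1,B_j+1]\times[-2,2].$$
On $W_j$, all terms of index $i\ne j$ vanish. Indeed, if $i<j$, then $1/i-1/j\ge1/j^2$ gives $\ell_i(P_j)\le-b_j-b_i$, so that on $W_j$
$$\ell_i(x)+B_i|\xi_3|\le-b_j-b_i+B_j+2+2B_i<0 .$$
If $i>j$, then (23) gives, on $W_j$,
$$\ell_i(x)+B_i|\xi_3|\le(2j+2)b_j-b_i/2<0 .$$
Since $\ell_j(P_j)=0$, it follows that $P_j\in S$. Moreover, on $W_j$,
$$f_n(x)=j^{-1}\big[(\ell_j(x)+B_j\xi_3)^++\tau(\ell_j(x)-B_j\xi_3)^+\big],\qquad\tau=k_n/k_{m_j}.$$

If $n\le m_j$, then $\tau\le1$. Hence $f_n\ge(2\tau/j)\ell_j$ on $W_j$, with equality on the segment $[P_j,Q_j]\subset\operatorname{int}W_j$. At each point of this segment, $f_n$ thus has a subgradient of norm at most $3/j$.

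Now let $n=m_j+1$. On the open unit ball centered at $Q_j$, we have $\ell_j(x)-B_j\xi_3\ge B_j-2>0$. By (24), every subgradient of $f_n$ on this ball has third component at most $(1-\tau)B_j/j\le-1$. The proximal point $y$ of $Q_j$ satisfies $Q_j-y\in\partial f_n(y)$, so it cannot lie in this ball. Therefore,

$$\|Q_j-\operatorname{prox}(Q_j|f_{m_j+1})\|\ge1.\tag{25}$$

(c) We build $\{x_n\}$ in cycles, starting from $x_0=0$. Suppose that $x_n=z\in S$. The polygonal line through $z,P_j,Q_j$ has length at most $\|z\|+4j^2b_j$. It can be covered by at most $j\|z\|+4m_j/j+2$ steps of length at most $1/j$. Choose $j$ larger than in all previous cycles, and so large that this number is at most $m_j+1-n$.

Follow this line, waiting at $z$ first if necessary, so that $x_{m_j+1}=Q_j$. Since $[z,P_j]\subset S$, part (b) and (5) show that these steps satisfy (2) with tolerance $8/j^2$.

From $Q_j$, take exact steps. By (25), the first has length at least $1$. If exact steps were continued forever, the norms of the iterates would be nonincreasing, because $0$ minimizes every $f_n$. Their distance to $S$ would then tend to zero, by Theorem 2.1. After finitely many exact steps we can therefore move to a point of $S$ by a step of length at most $1/j$. By (5), this step meets the same tolerance, and it closes the cycle.

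The resulting sequence satisfies (2) with $\epsilon_n\to0$ and has infinitely many steps of length at least $1$. □

We now consider constraints and penalties of the form

$$C=\{x:h_i(x)\le0,\ i=1,\dots,s\},\qquad\Phi_n=k_n\sum_{i=1}^s(h_i^+)^\mu,\tag{26}$$

where $\mu\ge1$, $0<k_n\le k_{n+1}$, and $k_n\to\infty$. Quadratic functions are understood to include affine ones. We use two known facts.

(Q1) A convex quadratic function that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum there (see Ref. 13).

(Q2) If finitely many convex quadratic inequalities $q_i(x)\le0$ define a nonempty set $X$, there are $M,\gamma>0$ such that $\operatorname{dist}(x,X)\le M(R(x)+R(x)^\gamma)$ for all $x$, where $R=\sum q_i^+$ (Ref. 14).

**Theorem 2.4.** Let $C$ and $\Phi_n$ be given by (26), with $f,h_1,\dots,h_s$ convex quadratic. If $\alpha>-\infty$ and $e_n\to0$, then $\operatorname{dist}(x_n,S)\to0$ and $f(y_n)\to\alpha$.

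**Proof.** (a) By (Q1), $S\ne\emptyset$. We claim that, if $n_j\to\infty$ and $\limsup f_{n_j}(w_j)\le\alpha$, then $f(w_j)\to\alpha$ and $\operatorname{dist}(w_j,S)\to0$.

Suppose that $f(w_j)\le\alpha-\eta$ along a subsequence, with $\eta>0$. On the segment joining a fixed point of $S$ to $w_j$, choose $w_j'$ with $f(w_j')=\alpha-\eta$. By convexity, $f_{n_j}(w_j')$ is bounded above, so $h_i^+(w_j')\to0$ for each $i$. Thus the program
$$\inf\{t:\ t\ge0,\ f(x)\le\alpha-\eta,\ h_i(x)\le t,\ i=1,\dots,s\}$$
has value $0$. By (Q1) this value is attained, contrary to the definition of $\alpha$.

Hence $f(w_j)\to\alpha$, and then $\Phi_{n_j}(w_j)\to0$. Applying (Q2) to the system $f\le\alpha$, $h_i\le0$ completes the proof of the claim.

(b) Let $\theta>0$. By the claim, there are $\delta>0$ and $\bar n$ such that $f_n(w)\ge\alpha+\delta\theta$ whenever $n\ge\bar n$ and $\operatorname{dist}(w,S)=\theta$. Convexity along the segment from $y$ to its projection on $S$ then gives (8), with $\beta=\alpha$, $D=S$, and $V=\operatorname{dist}(\cdot,S)-\theta$.

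Part (b) of the proof of Lemma 2.2 yields (7), and hence (9), for this $V$. Therefore $\limsup\operatorname{dist}(x_n,S)\le\theta$ for every $\theta>0$. Finally, $f_n(y_n)\le\alpha+\frac12\operatorname{dist}(x_n,S)^2$, and the claim gives $f(y_n)\to\alpha$. □

We close the section with the three examples that delimit Theorem 2.1.

**Example 2.1.** *The order in (4) is best possible.* Let $\omega$ be a positive function with $\omega(t)/t\to0$ as $t\to\infty$. Choose numbers $b_j$, with $B_j=b_j/j$, that satisfy (23) and are so large that $\omega(t)\le t/j^4$ for $t\ge b_j$. Take $C=\mathbb R^2$, $\Phi_n=0$, and the function $f$ of the proof of Theorem 2.3 restricted to the plane $\xi_3=0$. Put $R_j=P_j+(0,B_j)$.

Along the polygonal line through $0,P_j,R_j$, the function $f$ has subgradients of norm at most $2/j$. Run along this line and back, with steps of length at most $1/j$, for $j=4,5,\dots$. By (5), the sequence satisfies (2) with $\epsilon_n\to0$. We have
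$$\operatorname{dist}(R_j,S)\ge B_j/2,\qquad b_j\le\|R_j\|\le4j^3B_j,\qquad f(R_j)=B_j/j\to\infty .$$
Hence $\limsup\operatorname{dist}(x_n,S)/\omega(\|x_n\|)=\infty$ and $\limsup f(x_n)=\infty$, although $x_n=0\in S$ infinitely often.

**Example 2.2.** *Variational convergence is not enough.* Let $C=\mathbb R^2$ and $f(x)=|\xi_2|$. We replace (H2)–(H3) by the requirement that the convex functions $\Phi_n\ge0$ vanish on each bounded set for large $n$.

For $j=2,3,\dots$, move from $0$ to $(6j,0)$ by steps of length $1/j$, with $\Phi_n=0$. Then make the two steps $(6j,0)\to(2j,2j)\to(0,j)$. Each of these steps $x\to y$ is an exact proximal step for
$$\Phi_n=\langle\nu,\cdot-y\rangle^+,\qquad\nu=x-y-(0,1).$$
In both cases $\langle\nu,y\rangle\ge j^2-j$ and $\|\nu\|\le5j$, so $\Phi_n$ vanishes on the ball of center $0$ and radius $(j-1)/5$. Finally, $j$ exact steps with $\Phi_n=0$ lead back to $0$ through $(0,1)$. Thus $\epsilon_n\to0$, but the nonoptimal point $(0,1)$ is a limit point.

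**Example 2.3.** *Finite dimension is needed, even for compact $C$.* Let $z_0,z_1,\dots$ be an orthonormal basis of a Hilbert space, and let $\Pi_j$ be the projection on the span of $z_0,\dots,z_j$. Let $C$ be the closed convex hull of $0$ and the points $p_j=z_0+z_j/j$, $j\ge1$. With $f=\langle z_0,\cdot\rangle^+$, we have $S=\{0\}$. Since $\Pi_jC\subset C$, the functions
$$\Psi_j(x)=4j\inf_{z\in C}\|\Pi_j(x-z)\|$$
satisfy (H1)–(H3). We use each of them for finitely many consecutive steps.

With the penalty $\Psi_{j-1}$, the line $\mathbb Rz_j$ consists of minimizers, and we move along it from $0$ to $3jz_j$ by steps of length $1/j$. We then switch to $\Psi_j$. The vector $\nu=3jz_j-p_j-z_0$ is normal to $C$ at $p_j$, lies in the range of $\Pi_j$, and has norm at most $4j$. Hence $\nu\in\partial\Psi_j(p_j)$, and the exact step leads to $p_j$.

Further exact steps remain in the range of $\Pi_j$ and converge to $0$, the only minimizer of $f+\Psi_j$ there. Once within $1/j$ of $0$, we step to $0$ and repeat with $j+1$. Then $\epsilon_n\to0$, but $z_0=\lim p_j$ is a nonoptimal strong limit point.

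## 3. Computational Efficiency

**3.1.** Theorem 2.2 justifies a stopping test on problems about which little is known. Take (26), with arbitrary real-valued convex $f$ and $h_i$, $\mu=2$, and $k_n=(n+1)^\gamma$ with $\gamma\ge1$. Assume that $\alpha>-\infty$. Suppose that the inner solver returns $x_{n+1}$ and $w_n\in\partial f_n(x_{n+1})$ such that $w_n+x_{n+1}-x_n\to0$.

The auxiliary points $x_n'=x_{n+1}+w_n$ have proximal points $x_{n+1}$, residuals $w_n$, and errors tending to zero. Theorem 2.2 applies to them. With $\lambda_i^n=2k_nh_i^+(x_{n+1})$, it gives
$$w_n\in\partial f(x_{n+1})+\sum_{i=1}^s\lambda_i^n\partial h_i(x_{n+1}),\qquad w_n\to0,\qquad h_i^+(x_{n+1})\to0 .$$
Moreover, $\lambda_i^n=0$ whenever $h_i(x_{n+1})\le0$. The approximate Kuhn–Tucker test (compare Ref. 15) is therefore passed at all late iterations, for any fixed positive tolerance. This is so even if (P) has neither a solution nor a multiplier.

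**3.2.** The two main conclusions react differently to the choice of parameters. Optimality of the limit points holds however fast or slowly the penalties grow. Stationarity is guaranteed for every power law $k_n=(n+1)^\gamma$ with $\gamma>0$. By Theorem 2.3, this guarantee is lost, for $N\ge3$, for any prescribed sequence that doubles the parameter in a single step infinitely often. That theorem does not address adaptive rules.

**3.3.** The results are asymptotic. The constant in (17) is independent of the problem data but exponential in $N$, and we do not claim that it is optimal. Convergence of the whole sequence cannot be expected under $\epsilon_n\to0$ alone, since (5) lets the iterates wander inside $S$ when the penalty is exact. Example 2.1 also shows that small residuals need not mean nearly optimal values far from the origin. This gap between stationary and minimizing sequences was studied by Auslender and Crouzeix (Ref. 16), and closing it requires additional structure, such as that of Theorem 2.4.
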